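# The Shape of the Base Region in Renormalised Cutting Algorithms

Claude

*Autonomous unpublished manuscript*

The ellipsoid algorithm is a dynamic system in a ball, because each of its uncertainty regions can be mapped back onto that ball. In dimension $d$ it reduces volumes only by a factor of about $1-1/(2d)$ per cut. We ask what happens, for $d\ge2$, when the ball is replaced by another convex body. The criterion is the worst-case rate of volume reduction under central cuts, regardless of arithmetic cost. If the renormalisation may be projective, every convex body gives a geometric decrease of volume, and none is slower than the simplex. An open dense set of bodies gives a factor below $1-1/e$ at each iteration, whatever the dimension. A typical body, in the sense of Baire, has exactly the best rate attainable with unrestricted convex regions. If the renormalisation must be affine, the cube fails, while in every dimension a slightly egg-shaped body is strictly faster than the ball. The order of the best affine rate is left open.

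## 1. Base regions

Pronzato, Wynn and Zhigljavsky (1995) turn a search for a target $x^*$ into a dynamic system by mapping each uncertainty region $\mathcal R_n$ onto one fixed *base region* $K$. They point out that this has a price, since $\mathcal R_n$ must be enlarged to keep its shape. They try two base regions for linear programming, the ball and the square, and note that the square does not converge under central cuts. The present work asks how large the price is, and which base region should be used.

*Cutting algorithms.*

Throughout, $d\ge2$, $B$ is the unit ball of $\mathbb R^d$, and a convex body is a compact convex set with non-empty interior. Let $\mathcal F$ be a family of convex bodies, closed under invertible affine maps. At iteration $n$ an algorithm holds $\mathcal R_n\in\mathcal F$ and chooses an observation point in $\mathbb R^d$. It receives a closed half-space $H_n$ whose boundary passes through that point, and then chooses

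$$\mathcal R_{n+1}\in\mathcal F,\qquad \mathcal R_{n+1}\supseteq\mathcal R_n\cap H_n .$$

Both choices may depend on the whole past. In convex programming, $H_n$ comes from a subgradient or a violated constraint, and contains $x^*$.

The *rate* of $\mathcal F$ is the infimum of the numbers $r$ for which some algorithm and some constant $C$ give $\operatorname{vol}\mathcal R_n\le Cr^n$ for all $n$ and all sequences of answers. As is usual for such guarantees, the half-spaces are not required to have a common point. Upper bounds therefore hold for every target, and bound the ergodic rate as well.

A projective transformation $g(x)=(Ax+a)/(b^Tx+\beta)$ is *admissible* for $K$ if its denominator does not vanish on $K$. Such maps preserve convexity and send cuts to cuts. They were used for renormalisation in linear programming by Karmarkar (1984). We write

- $r_A(K)$ for the rate of the family of affine images of $K$;
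- $r_P(K)$ for the rate of the family of admissible projective images of $K$;
- $r_d^*$ for the rate of the family of all convex bodies.

Thus $r_d^*\le r_P(K)\le r_A(K)$, and the gaps measure the price of renormalisation.

*Known rates.*

Grünbaum (1960) proved that a half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-(d/(d+1))^d$ of its volume. One side of any hyperplane contains at least half of the volume. Hence

$$\frac12\le r_d^*\le 1-\Big(\frac d{d+1}\Big)^d<1-\frac1e . \tag{1}$$

Computationally efficient methods with a rate independent of $d$ are known, see Vaidya (1996) and Jiang, Lee, Song and Wong (2020), but their polytopes change shape.

We know of two base regions that have been used successfully in all dimensions. The ball gives the ellipsoid algorithm, see Bland, Goldfarb and Todd (1981). The simplex gives the method of Yamnitsky and Levin (1982), see also Antsiferov and Bulatov (1987). With the best step lengths their rates are

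$$b_d=\frac d{d+1}\Big(\frac{d^2}{d^2-1}\Big)^{(d-1)/2},\qquad s_d=\frac d{d+1}\Big(\frac{d^2}{d^2-1}\Big)^{d-1},$$

so that $-\log b_d\sim1/(2d)$ and $-\log s_d\sim1/(2d^2)$.

These examples suggest that a fixed shape costs at least a factor $d$ in the log-rate, and that the ball is the best shape. The first suggestion is false for projective maps. Sections 2 and 3 show that

$$r_d^*\le r_P(K)\le s_d$$

for every $K$, with equality on the right for the simplex and on the left for a typical body. The second is false even for affine maps: Section 4 gives, for every $d\ge2$, a body with $r_A(K)<b_d$. Section 5 shows that a large rotational symmetry forces a slow rate.

## 2. A projective algorithm for any base region

Is there an algorithm for every $K$? The step below is the simplex step of Yamnitsky and Levin, written so that it no longer refers to a simplex.

Let $\mathcal R$ be the current region, and observe at its centroid. Write the answer as $\{\lambda\le0\}$, with the affine function $\lambda$ scaled so that $\min_{\mathcal R}\lambda=-1$. Let $p\in\mathcal R$ be a point where this minimum is attained. The next region is $\pi(\mathcal R)$, where

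$$\pi(x)=p+\frac{x-p}{1+t\lambda(x)},\qquad t=\frac1{d^2}. \tag{2}$$

**THEOREM 1:** *For every convex body $\mathcal R$, the region $\pi(\mathcal R)$ contains $\mathcal R\cap\{\lambda\le0\}$ and has volume at most $s_d\operatorname{vol}\mathcal R$. Hence $r_P(K)\le s_d<1$ for every convex body $K$. If $K$ is a simplex, then $r_P(K)=r_A(K)=s_d$.*

*Proof.* On $\mathcal R$ we have $1+t\lambda\ge1-t>0$, so $\pi$ is admissible and $\pi(\mathcal R)$ is convex. If $x\in\mathcal R$ and $\lambda(x)\le0$, then $x$ lies between $p=\pi(p)$ and $\pi(x)$. This gives the inclusion.

The Jacobian of $\pi$ is $(1-t)(1+t\lambda)^{-d-1}$. Let $f$ be the density of $\lambda(X)$ for $X$ uniform in $\mathcal R$. Then

$$\frac{\operatorname{vol}\pi(\mathcal R)}{\operatorname{vol}\mathcal R}=(1-t)\int\phi f,\qquad \phi(u)=(1+tu)^{-d-1}.$$

We compare with a cone, as in Grünbaum (1960) and Fradelizi (1999). Put

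$$f_0(u)=\frac{d\,(d-u)^{d-1}}{(d+1)^d}\quad\text{on }[-1,d],\qquad f_0=0\ \text{elsewhere}.$$

Both $f$ and $f_0$ are densities with mean zero whose support starts at $-1$. By Brunn's theorem $f^{1/(d-1)}$ is concave on the support of $f$. Inside that support, $f>f_0$ exactly where this concave function exceeds a fixed affine one. So $\{f>f_0\}$ is an interval, up to endpoints.

If the interval is empty, then $f=f_0$ almost everywhere. Otherwise let $\ell$ be the affine function equal to $\phi$ at its two ends. Since $\phi$ is convex on $[-1,\infty)$, we have $(\phi-\ell)(f-f_0)\le0$ almost everywhere, while $\int\ell(f-f_0)=0$. In both cases

$$\int\phi f\le\int\phi f_0=\frac{1}{(d+1)^d(1+dt)}\Big[-\Big(\frac{d-u}{1+tu}\Big)^d\Big]_{-1}^{d}=\frac1{(1+dt)(1-t)^d}.$$

The volume ratio is therefore at most $1/m(t)$, where

$$m(t)=(1+dt)(1-t)^{d-1}.$$

On $[0,1]$ this function has its unique maximum at $t=1/d^2$, where it equals $1/s_d>m(0)=1$.

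It remains to prove the lower bound for the simplex, whose admissible images are all simplices. Let the current region $\Delta$ have barycentric coordinates $\xi_0,\dots,\xi_d$. One of them, say $\xi_0$, is at least $1/(d+1)$ at the observation point. The answer can thus retain

$$T=\{\xi_0\ge0,\dots,\xi_{d+1}\ge0\},\qquad \xi_{d+1}=1-(d+1)\xi_0 .$$

Up to a factor, the only linear relation among these $d+2$ functions has coefficients $\nu=(d,-1,\dots,-1,1)$.

Let $\Delta'\supseteq T$ be a simplex. By Farkas' lemma its barycentric coordinates can be written $\sum_iY_{ji}\xi_i$, where $Y$ is a $(d+1)\times(d+2)$ matrix with non-negative entries. Eliminating $\xi_{d+1}$ gives

$$\frac{\operatorname{vol}\Delta}{\operatorname{vol}\Delta'}=\left|\det\begin{pmatrix}Y\\ \nu\end{pmatrix}\right| . \tag{3}$$

The barycentric coordinates of $\Delta'$ sum to one. Hence, for some $t\in[0,1]$, the column sums of $Y$ are

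$$(1,\dots,1,0)+t\nu=(1+dt,\,1-t,\dots,1-t,\,t).$$

For fixed column sums, (3) is convex in each column of $Y$. It is therefore largest when each column is concentrated in one row. The determinant then vanishes unless every row is used, in which case exactly two columns share a row. For $1\le i,j\le d$, the pairs $(i,d+1)$, $(0,d+1)$, $(0,i)$ and $(i,j)$ give respectively

$$m(t),\qquad(1-t)^d,\qquad(d+1)t(1-t)^{d-1},\qquad0 .$$

None exceeds $m(t)\le1/s_d$. So $\operatorname{vol}\Delta'\ge s_d\operatorname{vol}\Delta$ at every iteration. □

*The cubic algorithm.*

For the cube, affine maps are not enough in any dimension $d\ge2$, even when arbitrary parallelotopes are allowed. Take $\mathcal R=[-1,1]^d$. After changes of sign the first two coordinates of the observation point are non-negative, so the answer can retain $\mathcal R\cap\{x_1+x_2\le0\}$.

A parallelotope containing this set is an intersection of $d$ slabs $\{\alpha\le w^Tx\le\alpha+2\}$, and each of the vectors $w$ must satisfy

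$$\max\{|w_1|,|w_2|,|w_1-w_2|\}+\sum_{i\ge3}|w_i|\le1 .$$

The extreme points of this set of vectors are $\pm e_i$ and $\pm(e_1+e_2)$. The determinant of the $d$ vectors is thus at most one in absolute value, and the volume is at least $2^d$. Hence $r_A([-1,1]^d)=1$.

In contrast, (2) gives a projective cubic algorithm with rate at most $s_d$. In the plane one can do much better. The projective images of the square are the convex quadrilaterals. A cut through the centroid leaves at most five sides and at most $5/9$ of the area. Every convex pentagon lies in a quadrilateral of at most $3/\sqrt5$ times its area, see Hong, Ismailescu, Kwak and Park (2021). Therefore

$$r_P(\text{square})\le\sqrt5/3\simeq0.745<b_2\simeq0.770 .$$

*Other affine algorithms.*

When every admissible image of $K$ is also an affine image, Theorem 1 gives $r_A(K)\le s_d$. Besides the ball and the simplex, this holds for the set of positive semidefinite matrices of trace one. Indeed, each of its projective images is affinely equivalent to $\{X\succeq0:\operatorname{tr}AX=1\}$ for some $A\succ0$, and $X\mapsto A^{1/2}XA^{1/2}$ maps this back to the original set.

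## 3. Typical base regions: renormalisation at no cost

The projective images of a ball all have the same affine shape. For most bodies the opposite is true, because a small detail of the boundary can be magnified until it fills the picture. The existence of bodies with a dense projective class goes back to Benzécri (1960). We need a version that is stable under perturbation, and obtain it from the connected sum of polytopes, see Richter-Gebert (1996). Convex bodies carry the Hausdorff metric.

**LEMMA:** *Let $M$ be a simple $d$-polytope with $0\in\operatorname{int}M$, and let $\delta>0$. Let $P$ be a $d$-polytope with a facet $F$ that is a simplex. Every neighbourhood of $F$ contains a polytope $Q$ such that $P\cup Q$ is convex and, for some $g$ admissible for $P\cup Q$,*

$$M\subset\operatorname{int}g(Q),\qquad g(P\cup Q)\subset\operatorname{int}\,(1+\delta)M . \tag{4}$$

*Proof.* Cut one vertex off $M'=(1+\delta/2)M$, so close to it that the piece removed is a simplex $\Sigma$ disjoint from $M$. Let $M''$ be the remaining polytope, so that $M\subset\operatorname{int}M''$. Let $\xi=(\xi_0,\dots,\xi_d)$ be the barycentric coordinates of $\Sigma$, with $\xi_0=1$ at the removed vertex. On $M''$ we have $\xi_0\le0$ and $\xi_1,\dots,\xi_d\ge0$.

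Take an affine function $\zeta_0$ that vanishes on $F$ and is positive on the rest of $P$. Take affine functions $\zeta_1,\dots,\zeta_d$ that restrict to the barycentric coordinates of $F$. By adding large multiples of $\zeta_0$, make them non-negative on $P$. Then $\zeta=(\zeta_0,\dots,\zeta_d)$ maps $\mathbb R^d$ bijectively onto a hyperplane $\{\varphi=1\}$ of $\mathbb R^{d+1}$, where $\varphi(y)=\gamma y_0+y_1+\dots+y_d$ for some $\gamma$.

For $\tau>0$ let $D_\tau$ multiply $y_0$ by $\tau$ and fix the other coordinates. Consider the convex cones generated by $\zeta(P)$ and by $D_\tau\xi(M'')$. Both lie in $\{y_1,\dots,y_d\ge0\}$. They lie on opposite sides of $\{y_0=0\}$, and both meet it in the whole orthant $\{0\}\times\mathbb R_+^d$. A segment from one cone to the other passes through that orthant, so their union is convex.

As $\tau\to0$, $\varphi(D_\tau\xi)$ tends uniformly on $M''$ to $1-\xi_0\ge1$. For small $\tau$, the projective map

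$$x\mapsto\zeta^{-1}\Big(\frac{D_\tau\xi(x)}{\varphi(D_\tau\xi(x))}\Big)$$

is therefore admissible for $M''$, and its image $Q$ is arbitrarily close to $F$. The set $P\cup Q$ corresponds to the section of the union of the two cones by $\{\varphi=1\}$, so it is convex.

Let $g$ be the inverse map. Its denominator is the sum of the coordinates of $D_\tau^{-1}\zeta(x)$, which is positive on both $P$ and $Q$. Finally $g(Q)=M''$ and $g(P)\subseteq\Sigma$, which gives (4). □

**THEOREM 2:** *For every $d\ge2$ and $\epsilon>0$ there is an open dense set $\mathcal U$ of convex bodies with the following properties.*

*(i) Every $K\in\mathcal U$ has an algorithm whose regions are projective images of $K$ and satisfy $\operatorname{vol}\mathcal R_{n+1}<(1-1/e)\operatorname{vol}\mathcal R_n$ at every iteration.*

*(ii) Every $K\in\mathcal U$ has $r_P(K)\le r_d^*+\epsilon$.*

*(iii) The convex hull $K_N$ of $N$ independent uniform points in $B$ belongs to $\mathcal U$ with probability tending to one as $N\to\infty$.*

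*Consequently $r_P(K)=r_d^*$ on a dense $G_\delta$ set of convex bodies.*

*Proof.* Fix a small $\delta>0$. For $M$ as in the lemma, let $\mathcal U(M)$ be the set of bodies $K$ with an admissible $g$ such that

$$M\subset\operatorname{int}g(K),\qquad g(K)\subset\operatorname{int}\,(1+\delta)M .$$

This set is open and invariant under admissible maps. It is dense by the lemma, because simplicial polytopes are dense.

By John (1948), every convex body has an affine image $L$ with $B\subseteq L\subseteq dB$, and these bodies $L$ form a compact set. For each of them there is a simple polytope $M$ with $L\subset\operatorname{int}M$ and $M\subset\operatorname{int}(1+\delta)L$. These conditions are open in $L$, so finitely many polytopes $M_1,\dots,M_J$ suffice.

Put $\mathcal U=\bigcap_j\mathcal U(M_j)$, which is open and dense. For $K\in\mathcal U$ and any convex body $L$, there is then a projective image $\mathcal R$ of $K$ such that

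$$L\subseteq\mathcal R\subseteq h(L)\quad\text{for a homothety $h$ of ratio }(1+\delta)^2 . \tag{5}$$

(i) Observe at the centroid of $\mathcal R_n$ and apply (5) to $L=\mathcal R_n\cap H_n$. The volume ratio is at most $(1+\delta)^{2d}\,[1-(d/(d+1))^d]$. By (1), this is below $1-1/e$ for small $\delta$.

(ii) Take any algorithm with unrestricted convex regions $L_n$. We imitate it, keeping $\mathcal R_n\subseteq h_n(L_n)$ for a homothety $h_n$ of ratio $(1+\delta)^{2n}$. This is possible for $n=1$ by (5). When that algorithm asks for the point $c$, observe at $h_n(c)$ and pass it the answer $h_n^{-1}(H_n)$. Then $\mathcal R_n\cap H_n\subseteq h_n(L_{n+1})$. Applying (5) to this last body gives $\mathcal R_{n+1}$ and $h_{n+1}$. Hence $r_P(K)\le(1+\delta)^{2d}r_d^*\le r_d^*+\epsilon$ for small $\delta$.

(iii) It is enough to treat one set $\mathcal U(M)$. Let $D=\{x\in B:x_d>0\}$. Take a small $(d-1)$-simplex $F\subset\operatorname{int}D$ in the hyperplane $x_d=1/2$. Let $P$ be the convex hull of $F$ and $[-1,1]^{d-1}\times[-1,0]$, so that $P\supseteq B\setminus D$. The lemma gives $g$ and $Q\subset\operatorname{int}D$.

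Choose small disjoint balls $V_1,\dots,V_k\subset D$ around the vertices of $Q$. If $Q'$ is the convex hull of one point from each ball, then admissibility and (4) persist with $Q'$ and $\operatorname{conv}(P\cup Q')$ in place of $Q$ and $P\cup Q$. Suppose now that a finite subset of $B$ has one point in each $V_i$ and no other point in $D$. Its convex hull lies between $Q'$ and $\operatorname{conv}(P\cup Q')$, so it belongs to $\mathcal U(M)$.

For $0<v<1$ the projective map

$$x\mapsto\frac{(\sqrt{1-v^2}\,x_1,\dots,\sqrt{1-v^2}\,x_{d-1},\;x_d+v)}{1+vx_d}$$

preserves $B$ and sends $D$ to the cap $\{x_d>v\}$. Choose $v=v_N\to1$ so that this cap has probability $1/N$. The Jacobian is proportional to $(1+vx_d)^{-d-1}$, so $N$ times the probability of the image of $V_i$ tends to some $p_i>0$.

Take $l$ rotated copies of this configuration at distinct poles. They are disjoint for large $N$, and the numbers of sample points in their cells converge jointly to independent Poisson variables. By projective invariance, $K_N\in\mathcal U(M)$ as soon as one copy shows the pattern above. Therefore

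$$\limsup_{N\to\infty}\Pr\{K_N\notin\mathcal U(M)\}\le(1-e^{-1}p_1\cdots p_k)^l ,$$

and $l$ is arbitrary.

The last assertion follows from (ii) and Baire's theorem, taking $\epsilon=1,\frac12,\frac13,\dots$ □

*The associated dynamic system.*

In (i), every region is an affine image of one of $J$ fixed projective images of $K$. The next renormalisation can be chosen to depend only on this index and on the cut. The state thus consists of the renormalised target in $K$ and one of finitely many symbols, and it is driven by the cuts. This is a $d$-dimensional counterpart of the finite tables that Pronzato, Wynn and Zhigljavsky (1995) use for line search. The table is very large, and no claim of computational efficiency is made.

Note also that $r_P$ is discontinuous at the ball. The polytopes $K_N$ converge to $B$, but their rates converge in probability to $r_d^*<1-1/e$, whereas $r_P(B)=b_d$ by Section 5.

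## 4. An egg in the ellipsoid algorithm

We return to affine renormalisation. The ellipsoid algorithm leaves a rotation undetermined at each iteration, and a less symmetric base region can make use of it. Let $K_\epsilon$ be the body of revolution whose boundary consists of the points

$$(1+\epsilon\psi(u_1))\,u,\qquad\|u\|=1,\qquad \psi(t)=t^3-\frac{3t}{2d}.$$

For small $\epsilon$ this boundary is a $C^2$-small perturbation of the sphere, so $K_\epsilon$ is convex. The algorithm observes at the origin and then aligns the axis of the new region with the normal of the cut.

**THEOREM 3:** *For every $d\ge2$ and all sufficiently small $\epsilon>0$, depending on $d$, we have $r_A(K_\epsilon)<b_d$.*

*Proof.* Let the answer be $\{\theta^Tx\ge0\}$, with $\|\theta\|=1$. We construct an affine map $S$ that sends this half of $K_\epsilon$ into $K_\epsilon$, with $|\det S|$ at least a constant larger than $1/b_d$ and independent of $\theta$. The next region is then $S^{-1}(K_\epsilon)$.

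*The unperturbed step.* Put $\kappa=1-1/d^2$ and $z=\theta^Tx$. The ellipsoid algorithm uses the map

$$y(x)=\frac{(d+1)z-1}{d}\,\theta+\sqrt\kappa\,(x-z\theta),$$

whose determinant is $1/b_d$. For a unit vector $u$, with $z=\theta^Tu$,

$$\|y(u)\|^2=1-\frac{2(d+1)}{d^2}\,z(1-z).$$

On the hemisphere $z\ge0$ this lies in $[5/8,1]$. It equals one exactly on the set $\Gamma$ formed by the pole $\theta$ and the equator $z=0$. Let $\mu$ give mass $1/(d+1)$ to the pole and spread the remaining mass uniformly over the equator. Direct calculation gives

$$\int y\,d\mu=0,\qquad\int yy^Td\mu=I/d . \tag{6}$$

*A quadratic correction.* For $u\in\Gamma$ and $y=y(u)$, define

$$G(u)=\psi(\theta^Ty)-\Big(1+\frac{\theta^Ty}{d}\Big)\psi(u_1).$$

Write $c=\theta_1$, $\sigma=\sqrt{1-c^2}$ and $a=1/(d-1)$. Then

$$G(\theta)=\psi(1)-\kappa(1+a)\psi(c),\qquad G(u)=\psi(-1/d)-\kappa\psi(u_1)\ \text{ on the equator}.$$

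On the equator $|u_1|\le\sigma$, and $u_1$ has mean zero and variance $a\sigma^2$. Consider

$$q_0(u)=\psi(-1/d)-\kappa\big[\psi(u_1)+(\sigma-u_1)(u_1+a\sigma)^2\big].$$

The cubic terms cancel, so $q_0$ has degree at most two. On the equator $q_0\le G$, and the bracket has mean $(a-a^2)\sigma^3$. Put

$$q(u)=q_0(u)+\big(G(\theta)-q_0(\theta)\big)\,\theta^Tu .$$

Then $q\le G$ on $\Gamma$, with equality at the pole. Since $\psi(1)+d\,\psi(-1/d)=\kappa$ and $d(a-a^2)=1-a^2$,

$$\int q\,d\mu=\frac{\kappa}{d+1}\,E,\qquad E=1-(1+a)c^3+\tfrac32ac-(1-a^2)\sigma^3 .$$

We claim that $E\ge a^2/4$ for every $\theta$. Using $\sigma^3\le\sigma^2$, there are three cases.

- If $c\ge0$, then $(1+a)c^3\le c^2+ac$, so $E\ge a^2\sigma^2+ac/2\ge a^2/2$.
- If $c<0$ and $d\ge3$, then $1-a^2\ge3/4$, so $E\ge a^2+\frac34c^2-\frac32a|c|=\frac34(|c|-a)^2+a^2/4$.
- If $c<0$ and $d=2$, then $E=1+2|c|^3-\frac32|c|\ge1/2$.

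Thus $\int q\,d\mu\ge2\gamma$, where $\gamma=\kappa a^2/(8(d+1))$.

Express $q-\gamma$ as a polynomial in $y$, and multiply its constant term by $\|y\|^2$, which equals one on $\Gamma$. This gives a symmetric matrix $W$ and a vector $w$, both continuous in $\theta$, with

$$y^T(Wy+w)=q-\gamma\le G-\gamma\quad\text{on }\Gamma . \tag{7}$$

Integrating the equality against $\mu$ and using (6) gives $\operatorname{tr}W\ge d\gamma$.

*The perturbed step.* Let $\Omega$ be any orthogonal matrix with $\Omega\theta=e_1$, and set

$$S(x)=\Omega\big[y(x)+\epsilon(Wy(x)+w)\big].$$

Uniformly in $\theta$,

$$|\det S|\ge b_d^{-1}\big(1+\epsilon d\gamma+O(\epsilon^2)\big).$$

The retained half of $K_\epsilon$ is the convex hull of the points $x=(1+\epsilon\psi(u_1))u$ with $\|u\|=1$ and $\theta^Tu\ge0$. So it remains to check, at these points, that

$$\Phi=\|S(x)\|-1-\epsilon\,\psi\Big(\frac{e_1^TS(x)}{\|S(x)\|}\Big)\le0 .$$

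We have $y(x)=y+\epsilon\psi(u_1)(y+\theta/d)$, with $y=y(u)$. Hence $\Phi=\Phi_0+\epsilon\Phi_1+O(\epsilon^2)$, uniformly on the compact set of pairs $(\theta,u)$, with $\Phi_0$ and $\Phi_1$ continuous. Here $\Phi_0=\|y\|-1\le0$ vanishes only when $u\in\Gamma$. At such points, (7) gives

$$\Phi_1=y^T(Wy+w)-G(u)\le-\gamma .$$

On the compact set where $\Phi_1\ge-\gamma/2$, the term $\Phi_0$ is therefore below a negative constant. Elsewhere $\Phi\le-\epsilon\gamma/2+O(\epsilon^2)$. Thus $\Phi\le0$ everywhere for small $\epsilon$. □

Smoothness of the base region is not essential. If $K_\epsilon\subseteq K\subseteq(1+\eta)K_\epsilon$, then $x\mapsto S(x/(1+\eta))$ sends the retained half of $K$ into $K$. For small $\eta$ this gives an open set of bodies, including polytopes, with $r_A(K)<b_d$.

## 5. Lower bound for regions with rotational symmetry

How much can a body of revolution gain? Call a convex body *$m$-round* if, in some affine coordinates, it is invariant under all orthogonal transformations of the first $m$ coordinates.

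We use the duality between covering ellipsoids and $D$-optimal designs, see John (1948) and Titterington (1975). The smallest volume of an ellipsoid containing a convex body $\mathcal R$ is

$$\Lambda(\mathcal R)=d^{d/2}\operatorname{vol}B\,\max_X\,(\det\operatorname{Cov}X)^{1/2}, \tag{8}$$

where $X$ ranges over random vectors with values in $\mathcal R$. Also $\operatorname{vol}\mathcal R\ge d^{-d}\Lambda(\mathcal R)$.

**THEOREM 4:** *For $2\le m\le d$, every family of $m$-round convex bodies has rate at least $b_m$.*

*Proof.* Work in coordinates adapted to the current region $\mathcal R$. Let $X=(U,V)$, with $U\in\mathbb R^m$, attain the maximum in (8). Rotate $U$ by an independent uniform orthogonal matrix. The covariance of a mixture dominates the mean of the covariances, and $\log\det$ is concave, so the result is still optimal. We may thus take $X=(\|U\|\omega,V)$, with $\omega$ uniform on the unit sphere of $\mathbb R^m$ and independent of $(\|U\|,V)$. With $\alpha=\mathbb E\|U\|^2$,

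$$\det\operatorname{Cov}X=(\alpha/m)^m\det\operatorname{Cov}V .$$

Whatever the observation point, the answer can retain $\{x_1\ge0\}$ or $\{x_1\le0\}$, and by symmetry we assume the first. Replace $\omega$ by an independent $\omega'$ that equals $e_1$ with probability $1/(m+1)$ and is otherwise uniform on the equator orthogonal to $e_1$. Then $X'=(\|U\|\omega',V)$ takes values in the retained part of $\mathcal R$.

The eigenvalues of $\operatorname{Cov}\omega'$ are $m/(m+1)^2$, once, and $m/(m^2-1)$, repeated $m-1$ times. Conditioning on $(\|U\|,V)$ shows that $\operatorname{Cov}X'$ is the sum of $\operatorname{diag}(\alpha\operatorname{Cov}\omega',0)$ and a positive semidefinite matrix with lower block $\operatorname{Cov}V$. Taking the Schur complement,

$$\det\operatorname{Cov}X'\ge\det(\alpha\operatorname{Cov}\omega')\det\operatorname{Cov}V=b_m^2\det\operatorname{Cov}X .$$

Since $\Lambda$ increases under inclusion, these answers give $\Lambda(\mathcal R_{n+1})\ge b_m\Lambda(\mathcal R_n)$ for all $n$. Hence $\operatorname{vol}\mathcal R_{n+1}\ge d^{-d}b_m^n\Lambda(\mathcal R_1)$. □

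Taking $m=d$ gives $r_A(B)=r_P(B)=b_d$. An ellipsoid intersected with $k\le d-2$ half-spaces is $(d-k)$-round, so keeping $k$ old cuts in the region cannot bring the rate below $b_{d-k}$. For $d\ge3$ and small $\epsilon$, Theorems 3 and 4 give

$$b_{d-1}\le r_A(K_\epsilon)<b_d ,$$

so the egg gains at most the equivalent of one dimension.

The affine problem is therefore only partly solved. The ball is never the best base region, but we have not decided whether some base regions have $-\log r_A(K)$ of larger order than $1/d$. By Theorem 4 such bodies could be $m$-round only for $m=o(d)$. By Theorem 2, a proof that none exists must distinguish affine maps from projective ones.
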